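\documentclass{amsart}
\usepackage{amssymb}
\usepackage{hyperref}

\newtheorem{thrm}{Theorem}[section]
\newtheorem{lmm}[thrm]{Lemma}
\newtheorem{prpstn}[thrm]{Proposition}
\theoremstyle{definition}
\newtheorem{dfntn}[thrm]{Definition}

\newcommand{\R}{{\mathbb R}}
\newcommand{\C}{{\mathbb C}}
\newcommand{\E}{{\mathbb E}}
\newcommand{\ve}{{\varepsilon}}
\newcommand{\abs}[1]{\lvert#1\rvert}
\newcommand{\diam}{\operatorname{diam}}

\begin{document}

\title[The $k$-NN rule on rough manifolds]{The $k$-NN rule and differentiation of measures on rough manifolds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine how regular a variable metric has to be for the $k$ nearest neighbour classifier to be universally consistent, or equivalently, for the Besicovitch differentiation theorem to hold for every measure. In every dimension $\geq 2$, the necessary and sufficient condition on a modulus of continuity $\omega$ is
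\begin{enumerate}
\item $\int_0^1\sqrt{\omega(t)}\,dt/t<\infty$, for Riemannian metrics,
\item $\int_0^1\omega(t)\,dt/t<\infty$, for the tangent spaces of a submanifold with its geodesic distance,
\item $\omega(t)=O(t)$, for Finsler metrics.
\end{enumerate}
We then show that on the Brownian sphere, and on the Liouville quantum gravity surfaces of every parameter $\gamma\in(0,2)$, the Lebesgue density theorem almost surely fails for the volume measure itself. Nevertheless, on these surfaces the weak differentiation property holds, and the $k$-NN classifier is consistent for every data distribution with a density.
\end{abstract}

\maketitle

\section{Introduction}

The $k$ nearest neighbour ($k$-NN) rule needs nothing from the domain except a distance. For the Euclidean distance, Stone \cite{stone} proved it universally consistent. In applications the Euclidean distance is often replaced by a shortest path distance, under a length element that varies from point to point. Examples are the geodesic distance along a data manifold \cite{TSL}, learned Riemannian metrics \cite{HFB}, and Fermat distances, where length is weighted by a power of a density \cite{GJS}. Does the rule remain consistent?

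C\'erou and Guyader \cite{CG} connected consistency with differentiation of measures. Completing their work and that of Preiss \cite{preiss83}, Assouad and Quentin de Gromard \cite{AQ}, and Collins, Kumari and Pestov \cite{CKP}, Pestov \cite{P} showed that three properties of a complete separable metric space are equivalent: universal consistency, the strong (almost everywhere) Lebesgue--Besicovitch differentiation property for all measures, and sigma-finite dimension in the sense of Nagata.

This leaves two questions. Which variable metrics satisfy the criterion? And if a space comes with a natural measure, is differentiation still what decides consistency under that measure?

On the first question, the classical result is Federer's \cite[2.8.9]{F}, which covers Riemannian manifolds of class $C^2$. In the other direction, the Besicovitch covering property can be destroyed by a bi-Lipschitz change of distance \cite{preiss83,LDR}, and universal consistency by a uniformly equivalent change, already on the line \cite[Sect.~6]{P}. Those constructions alter the distance function directly and do not produce a continuous length element. Here is the exact answer in terms of regularity. The terms are defined in Section \ref{s:prelim}.

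\begin{thrm}\label{th:main}
Let $m\geq2$, and let $\omega$ be a modulus of continuity. Consider one of the following classes of complete $m$-dimensional manifolds, with the shortest path distance.
\begin{center}
\begin{tabular}{lll}
{\rm(R)} & $\omega$-continuous Riemannian metrics & $\int_0^1\sqrt{\omega(t)}\,dt/t<\infty$\\[1mm]
{\rm(S)} & submanifolds with $\omega$-continuous tangent spaces & $\int_0^1\omega(t)\,dt/t<\infty$\\[1mm]
{\rm(F)} & $\omega$-continuous Finsler metrics & $\omega(t)=O(t)$ as $t\to0$
\end{tabular}
\end{center}
The following are equivalent.
\begin{enumerate}
\item The $k$-NN classifier is universally consistent in every space of the class.
\item Every locally finite Borel measure on every space of the class has the strong Lebesgue--Besicovitch property.
\item In every space of the class, compact sets have finite Nagata dimension.
\item The modulus $\omega$ satisfies the condition listed next to the class.
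\end{enumerate}
When (4) fails, a counterexample can be found among the conformal changes of the Euclidean metric in case {\rm(R)}, among the hypersurfaces in case {\rm(S)}, and among the conformal changes of the $\ell^1$ metric in case {\rm(F)}.
\end{thrm}

Thus Besicovitch's theorem fails for some continuous Riemannian metric on the plane. There is a $C^1$ surface in $\R^3$ on which the $k$-NN rule is universally consistent with the ambient distance and not with the geodesic one. A positive H\"older weight never harms the Euclidean length element, while a H\"older weight of any exponent below one can harm the $\ell^1$ length element.

Sufficiency is the easier direction. Its square root is the one familiar from the regularity theory of geodesics, see Lytchak and Yaman \cite{LY}. For necessity we build metrics in which all shortest paths to a given point are forced to arrive from the same side.

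The measures that fail in these examples are necessarily singular, because the volume of a continuous metric is locally doubling. The earlier counterexamples to the density theorem known to us are either built for the purpose \cite{preiss83,KRS}, or Gaussian measures in infinite dimension \cite{preiss81,PRT,LDT}. Our second result is that the density theorem fails on the canonical random surfaces, for their own volume. The Brownian sphere is the scaling limit of uniformly random quadrangulations of the sphere \cite{LG,Mi}. It is the case $\gamma=\sqrt{8/3}$ of the Liouville surfaces, whose length element is formally $e^{\xi h}\abs{dz}$ with $h$ a Gaussian free field.

\begin{thrm}\label{th:lqg}
Let $(\Omega,D,\mu)$ be the Brownian sphere, or more generally a $\gamma$-Liouville surface with $0<\gamma<2$. Almost surely, the following hold.
\begin{enumerate}
\item There is a Borel set $A\subseteq\Omega$ such that for $\mu$-almost every $x$,
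\[\liminf_{r\to0}\frac{\mu(A\cap B(x,r))}{\mu(B(x,r))}=0,\qquad
\limsup_{r\to0}\frac{\mu(A\cap B(x,r))}{\mu(B(x,r))}=1.\]
\item The measure $\mu$ has the weak Lebesgue--Besicovitch property.
\item For every probability measure $\nu\ll\mu$ and every regression function $\eta$, the $k$-NN classifier is consistent under $(\nu,\eta)$ whenever $k\to\infty$ and $k/n\to0$. The expected error of the $1$-NN classifier tends to $\int2\eta(1-\eta)\,d\nu$, which is at most twice the Bayes error.
\end{enumerate}
\end{thrm}

It was shown in \cite{P} that the theorem of C\'erou and Guyader needs the strong differentiation property in place of the weak one. By Theorem \ref{th:lqg}, the corrected theorem has no converse for an individual measure, even if consistency is assumed for all regression functions.

Troscheit \cite{T} found large approximate stars in the Brownian sphere, and Hughes \cite{H} showed that Liouville metrics are not doubling. These are statements about the metric alone. For part (1) we need stars whose volume is distributed as in the constructions of \cite{preiss83,P}, and we need them around almost every point. Part (3) uses balls of fixed mass, as do the consistency criteria of Gy\"orfi, Pestov, Walk and Weiss \cite{GPWW}.

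Section \ref{s:prelim} collects the definitions and the results we quote. Theorem \ref{th:main} is proved in Sections \ref{s:suff} and \ref{s:nec}, and Theorem \ref{th:lqg} in Sections \ref{s:strong} and \ref{s:weak}.

\section{Preliminaries}\label{s:prelim}

\subsection{Learning and differentiation}
Let $(\Omega,d)$ be a complete separable metric space, and let $B(x,r)$ denote the closed ball. A learning problem is a pair $(\nu,\eta)$, where $\nu$ is the law of a random point $X$ and $\eta(x)=P[Y=1\mid X=x]$ is the regression function of its label $Y\in\{0,1\}$. Given $n$ independent labelled points, the $k$-NN classifier takes the majority vote among the $k$ points nearest to the query. Distance ties are broken uniformly at random. The classifier is consistent if its expected error tends to the Bayes error $\int\min\{\eta,1-\eta\}\,d\nu$. It is universally consistent if this holds for all $(\nu,\eta)$ whenever $k\to\infty$ and $k/n\to0$.

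A locally finite measure $\mu$ has the \emph{strong Lebesgue--Besicovitch property} if, for each $F\in L^1(\mu)$, the average of $F$ over $B(x,r)$ tends to $F(x)$ almost everywhere as $r\to0$. It has the \emph{weak} property if the convergence holds in measure on every set of finite measure.

\subsection{Nagata dimension}
A family of balls is \emph{disconnected} if none of them contains the centre of another. A set $K\subseteq\Omega$ has \emph{finite Nagata dimension} in $\Omega$ if there are $s>0$ and $N$ such that every disconnected family of balls with centres in $K$, radii less than $s$, and a common point in $\Omega$ has at most $N$ members. This property passes to the closure of $K$ \cite[Sect.~3]{P}. The space is \emph{sigma-finite dimensional} if it is a countable union of such sets.

\begin{thrm}[{\cite[Theorem 1.1]{P}}]\label{th:P}
For a complete separable metric space, the following are equivalent: the $k$-NN classifier is universally consistent; every locally finite Borel measure has the strong Lebesgue--Besicovitch property; the space is sigma-finite dimensional.
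\end{thrm}

\subsection{Variable metrics}
A \emph{modulus of continuity} is a continuous, concave, non-decreasing function $\omega\not\equiv0$ on $[0,\infty)$ with $\omega(0)=0$. The ratio $\omega(t)/t$ is then non-increasing, so
\begin{equation}\label{eq:conc}
\omega(a)\min\{1,t/a\}\leq\omega(t)\qquad(a,t>0).
\end{equation}
A function $f$ is \emph{$\omega$-continuous} if locally $\abs{f(z)-f(z')}\leq C\omega(\abs{z-z'})$.

A \emph{Finsler metric} on a connected smooth manifold is a continuous choice of a norm $F(z,\cdot)$ on each tangent space. It is $\omega$-continuous if locally, in charts,
\[F(z,v)\leq\bigl(1+C\omega(\abs{z-z'})\bigr)F(z',v).\]
It is Riemannian if all the norms are Euclidean. Class (S) consists of the connected submanifolds of Euclidean spaces that are locally graphs of $C^1$ maps with an $\omega$-continuous derivative. In all three classes the distance is the infimum of the lengths of paths. By completeness and local compactness, the infimum is attained.

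\subsection{Liouville surfaces}\label{ss:lqg}
Fix $\gamma\in(0,2)$ and put $Q=2/\gamma+\gamma/2$, so that $Q>\gamma$. Let $E(z,\rho)$ denote the closed Euclidean disc.

The whole-plane Gaussian free field (GFF) has covariance $\log(1/\abs{z-w})$ on test functions of integral zero. Modulo additive constants, its law is invariant under translations and dilations. We normalize it to have mean zero on the unit circle. In a square or a disc, a GFF is the sum of a zero boundary GFF and an independent harmonic function. See \cite{BP} for these and the other standard properties of the field.

To a field $h$ that is a GFF plus a continuous function one associates a measure $\mu_h$ \cite{DS,BP} and a metric $D_h$ \cite{DDDF,DFGPS,GM}. There is a constant $\beta\in(0,1/2)$, the reciprocal of the Hausdorff dimension, such that the following hold almost surely, with $\xi=\beta\gamma$.
\begin{enumerate}
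\item[(L1)] The measure $\mu_h$ is a non-atomic Radon measure of full support. The metric $D_h$ is a length metric inducing the Euclidean topology. For a fixed open set $V$, the field in $V$ determines $\mu_h$ on $V$ and the \emph{internal distance} $D_h(\cdot,\cdot\,;V)$, in which only paths in $V$ are allowed.
\item[(L2)] Simultaneously for all continuous $f$, adding $f$ to the field multiplies the measure by $e^{\gamma f}$ and the length element by $e^{\xi f}$.
\item[(L3)] For fixed $z$ and $r>0$, the map $w\mapsto z+rw$ carries the measure and the metric of the field $h(z+r\,\cdot)+Q\log r$ to those of $h$.
\end{enumerate}
In particular, adding a constant multiplies volumes by some $\lambda$ and distances by $\lambda^\beta$. Since $\gamma<Q$, these properties persist when the singularity $-\gamma\log\abs{\cdot-z}$ is added to the field \cite{DFGPS}.

For the zero boundary GFF in a square $S$, with Green function $G_S$, we also use the following \cite{DS,BP}.
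\begin{enumerate}
\item[(L4)] The measure $\E\mu_h$ has a bounded density, and for measurable $\Psi\geq0$,
\[\E\int\Psi(x,h)\,\mu_h(dx)=\int\E\,\Psi\bigl(x,h+\gamma G_S(x,\cdot)\bigr)\,\E\mu_h(dx).\]
\item[(L5)] If $1<p<4/\gamma^2$ and $T\subseteq S$ is a square of side $\ve$, then $\E[\mu_h(T)^p]\leq C\ve^{2+c}$, where $c=(p-1)(2-\gamma^2p/2)>0$.
\end{enumerate}

\begin{dfntn}
Let $h$ be a whole-plane GFF. A \emph{$\gamma$-Liouville surface over $h$} is a complete separable length space $(\Omega,D)$ with a locally finite measure $\mu$, of the following kind. An open subset of $\Omega$ of full measure is identified with an open set $U\subseteq\C$. In $U$, the measure and the lengths of paths are those of the field $h+f$, for some continuous $f\colon U\to\R$.
\end{dfntn}

We prove Theorem \ref{th:lqg} for almost every $h$, simultaneously for all surfaces over $h$. This includes the Brownian sphere. Indeed, up to constant factors, it is the $\sqrt{8/3}$-quantum sphere with the metric and measure above \cite{MS,GM}. On $U=\C\setminus\{0\}$, the field of a quantum sphere is a continuous radial function plus the non-radial part of a whole-plane GFF \cite[Sect.~4]{DMS}. One gets unit area by conditioning the area to lie in $[1,2]$ and adding a constant, and these operations preserve almost sure statements of our form.

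\section{Regular metrics have finite Nagata dimension}\label{s:suff}

Here we prove (4)$\Rightarrow$(3) in Theorem \ref{th:main}. Manifolds are sigma-compact, so (3) implies (1) and (2) by Theorem \ref{th:P}.

Let $K$ be compact. As in Stone's cone argument, it is enough to find $s>0$ and $N$ with the following property. For each $y$ within distance $s$ of $K$, the set $B(y,s)\setminus\{y\}$ splits into $N$ classes so that
\begin{equation}\label{eq:cone}
d(x,x')\leq d(x,y)\quad\text{if $x,x'$ are in the same class and }d(x',y)\leq d(x,y).
\end{equation}
A disconnected family of balls containing $y$ then has at most one centre in each class. If $y$ is itself a centre, the family has only one member. Below we write $r=d(x,y)$ and $r'=d(x',y)\leq r$.

\subsection{Cases (R) and (S)}
There is a map $\Phi$ from a ball of fixed radius around $y$ to a Euclidean space of fixed dimension, with $\Phi(y)=0$ and
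\begin{equation}\label{eq:near}
(1-e(t))\,d(p,q)\leq\abs{\Phi(p)-\Phi(q)}\leq(1+e(t))\,d(p,q),\qquad p,q\in B(y,t).
\end{equation}
Here $e=C\omega$ in case (R), $e=C\omega^2$ in case (S), and $C$ does not depend on $y$. In case (R), take one of finitely many charts, followed by an affine map making the metric standard at $y$. In case (S), take $\Phi(p)=p-y$. Over the ball of radius $t$ in the tangent space at $y$, the manifold is a graph of slope $O(\omega(t))$, and lifting a segment to this graph multiplies its length by $1+O(\omega(t)^2)$.

In both cases $\int_0^1\sqrt{e(t)}\,dt/t<\infty$. Choose $s$ so that
\[e(s)\leq\frac1{10},\qquad 2\sum_{j\geq0}\sqrt{e(2^{-j}s)}\leq\frac14.\]
Put $u(x)=\Phi(x)/d(x,y)$. Then $\abs{u}\leq1.1$, so there is a splitting into a bounded number of classes on each of which the values of $u$ are within $1/4$ of one another.

Let $c$ be a shortest path from $y$ to $x$, parametrized by length. For $t\leq r$, put $a=\Phi(c(t/2))$ and $b=\Phi(c(t))-a$. By \eqref{eq:near},
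\[\abs{a-b}^2=2\abs a^2+2\abs b^2-\abs{a+b}^2\leq4e(t)t^2.\]
This says that $\abs{u(c(t/2))-u(c(t))}\leq2\sqrt{e(t)}$.

Take $t=2^{-j}r\in[r',2r')$ and $z=c(t)$. Then $\abs{u(z)-u(x)}\leq1/4$. If $x'$ is in the class of $x$, it follows that
\[0.9\,d(z,x')\leq\abs{t\,u(z)-r'u(x')}\leq1.1(t-r')+r'/2\leq0.8\,t.\]
Hence $d(x,x')\leq(r-t)+t=r$, which is \eqref{eq:cone}.

\subsection{Case (F)}
Work in a convex chart with $y=0$, in which
\[C^{-1}\abs v\leq F(z,v)\leq C\abs v,\qquad F(z,v)\leq(1+C\abs{z-z'})F(z',v).\]
Take $s\leq1/(2C^2)$ so small that $B(y,s)$ lies in the chart. Put $u(x)=x/d(x,y)$, and form classes on which the values of $u$ are within $1/(2C)$ of one another.

Let $c$ be a shortest path from $0$ to $x$, and let $\lambda=r'/r$. The path $(1-\lambda)c+\lambda x$ joins $r'u(x)$ to $x$, and at each time it is within Euclidean distance $Cr'$ of $c$. Its length is therefore at most
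\[(1-\lambda)(1+C^2r')\,r\leq r-r'/2.\]
If $x'$ is in the class of $x$, the segment from $x'=r'u(x')$ to $r'u(x)$ has length at most $r'/2$. This gives \eqref{eq:cone}.

\section{The regularity conditions are necessary}\label{s:nec}

Assume that condition (4) of Theorem \ref{th:main} fails. We construct a space in the class that is not sigma-finite dimensional. By Theorem \ref{th:P}, conditions (1)--(3) then all fail.

\subsection{Blocks and funnels}
To a function $f$ on the plane we associate the length element
\[\text{(R)}\ \ (1+f)\abs{dz},\qquad\text{(S)}\ \ \sqrt{\abs{dz}^2+(df)^2},\qquad\text{(F)}\ \ (1+f)\|dz\|_1,\]
and denote the resulting distance by $d_f$. In case (S) this is the geodesic distance on the graph of $f$.

It is enough to treat $m=2$. For larger $m$, use the same formulas on $\R^m$, with $f$ depending on the first two coordinates. Projection to the plane does not increase lengths, so the plane is embedded isometrically, and sigma-finite dimensionality passes to subspaces.

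Write $f^*=f$ in cases (R) and (F), and $f^*=\nabla f$ in case (S). A \emph{block} is a compactly supported function $f$ whose length element lies between $\frac12\abs{dz}$ and $2\abs{dz}$, and which satisfies
\[\abs{f^*(z)-f^*(z')}\leq C_0\,\omega(\abs{z-z'}).\]
Here $C_0$ is a sufficiently large absolute constant.

Consider a sequence of blocks with disjoint supports whose diameters tend to zero. The series of the $f$ and of the $f^*$ converge uniformly. The sum satisfies the last inequality with $2C_0$, since at most two terms contribute for a given pair of points. So the sum defines a complete space of the required class.

We use two simple facts about length elements between $\frac12\abs{dz}$ and $2\abs{dz}$.
\begin{enumerate}
\item[(E1)] Shortest paths between points of a disc of radius $r$ stay in the concentric disc of radius $5r$.
\item[(E2)] A change of the length element inside a disc of radius $r$ changes distances by at most $4r$.
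\end{enumerate}
Both follow from the fact that a chord of the disc has length at most $4r$.

\begin{dfntn}
Let $0<t<r$, and let $e_1,e_2$ be the standard basis. An \emph{$(r,t)$-funnel} is a finite sum $f$ of blocks with disjoint supports in $\{t<\abs z<r\}$ such that
\[d_f(p,te_1)\geq d_f(p,0)+t/2\qquad\text{whenever }\abs p=r.\]
\end{dfntn}

So the point $te_1$ is farther than the origin from every point of the outer circle, including $re_1$.

\begin{prpstn}\label{p:funnel}
If condition (4) fails, there are $(r,t)$-funnels with arbitrarily small $r$.
\end{prpstn}

\subsection{Funnels in cases (R) and (S)}
Let $\sigma=\sqrt\omega$ in case (R) and $\sigma=\omega$ in case (S), so that $\int_0^1\sigma(t)\,dt/t=\infty$. We use polar coordinates $(\varrho,\varphi)$.

\subsubsection{An annulus with a gate}
Fix smooth functions $b$ and $\chi$ with values in $[0,1]$. The function $b$ is supported in $(1,2)$ and has $\int b^2\geq1/2$. The function $\chi$ vanishes near zero and equals one outside $(-1/4,1/4)$. Given small $s,\theta>0$ with $\theta\leq\sigma(\theta s)$, and an angle $\alpha$, put
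\[f=W(\varrho)\,\chi\Bigl(\frac{\varphi-\alpha}\theta\Bigr),\qquad
W(\varrho)=\begin{cases}6\theta^2\,b(\varrho/s)&\text{in case (R)},\\
6\theta^2s\,b(\varrho/s)\sin\bigl(\varrho/(\theta s)\bigr)&\text{in case (S)},\end{cases}\]
where $\varphi-\alpha$ is taken in $(-\pi,\pi]$.

In case (R), $f=O(\theta^2)$ and $\nabla f=O(\theta/s)$. In case (S), $\nabla f=O(\theta)$ and $\nabla^2f=O(1/s)$. In both cases
\[\abs{f^*(z)-f^*(z')}\leq C_0\,\omega(\theta s)\min\Bigl\{1,\frac{\abs{z-z'}}{\theta s}\Bigr\},\]
so $f$ is a block by \eqref{eq:conc}. Call the set $\{s\leq\varrho\leq2s,\ \abs{\varphi-\alpha}\leq\theta/4\}$ its \emph{gate}.

Put $a=1+W$ in case (R) and $a=\sqrt{1+W'^2}$ in case (S). For small $\theta$ we have $1\leq a\leq3/2$, and the \emph{toll} $\tau=\int(a-1)\,d\varrho$ satisfies
\begin{equation}\label{eq:toll}
3\theta^2s\leq\tau\leq10\theta^2s.
\end{equation}
In case (S) this holds because $\tau=(9\int b^2+o(1))\theta^2s$ as $\theta\to0$.

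The length element $d\ell$ is at least $\abs{dz}$ everywhere. Along any ray from the origin it is at most $a\abs{d\varrho}$, and along the ray $\varphi=\alpha$ it equals $\abs{d\varrho}$. Outside the gate,
\begin{equation}\label{eq:outside}
d\ell\geq(a-\tfrac12)\abs{d\varrho}+\tfrac12\abs{dz}.
\end{equation}
This is clear in case (R). In case (S), put $v=\abs{d\varrho}/\abs{dz}$. By concavity of the square root,
\[\sqrt{1+(a^2-1)v^2}\geq1+(a-1)v^2\geq1+(a-1)(2v-1)\geq(a-\tfrac12)v+\tfrac12.\]

\subsubsection{Placing the gates}
Consider the pairs $s=10^{-4j}$, $\theta=\sigma(s^2)$, for $j\geq j_0$ with $j_0$ large. The sum of these $\theta$ diverges. It still diverges after we discard the pairs with $\theta<s$. Enumerate the remaining pairs as $(s_k,\theta_k)$, $k\geq1$, in decreasing order. They satisfy $\theta_k\leq\sigma(\theta_ks_k)$ and $\theta_k\leq1/2$.

Define intervals $I_k=[l_k,u_k]$ by
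\[I_0=[0,2\pi],\qquad l_k=l_{k-1}+\theta_k/2,\qquad u_k=u_{k-1}+\theta_k/4.\]
Stop at the first index $K$ for which $I_K$ has length less than one. Let $f$ be the sum of the blocks with parameters $s_k$, $\theta_k$ and $\alpha_k=l_{k-1}+\theta_k$, for $k\leq K$. Put $r=4s_1$. By \eqref{eq:toll}, the tolls satisfy
\begin{equation}\label{eq:tail}
\sum_{j>k}\tau_j\leq\theta_k^2s_k/320.
\end{equation}

Take a shortest path from a point $p$ with $\abs p=r$ to the origin. Let $q_0$ be its last point of modulus $r$, and for $k\geq1$ let $q_k$ be its last point of modulus $s_k/2$.

\begin{lmm}
For each $k\leq K$, the argument of $q_k$ belongs to $I_k$ modulo $2\pi$.
\end{lmm}

\begin{proof}
If $\abs z\geq\abs w$ and the angle between $z$ and $w$ is $\Delta\in[0,\pi]$, then
\[\abs{z-w}-(\abs z-\abs w)=\frac{2\abs z\abs w(1-\cos\Delta)}{\abs{z-w}+\abs z-\abs w}.\]
This quantity is at least $\abs w\Delta^2/5$. If $\abs z\geq2\abs w$, it is at most $\abs w\Delta^2$.

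Assume the statement for $k-1$. If the path meets the $k$-th gate between $q_{k-1}$ and $q_k$, let $z$ be the last point where it does so. Otherwise let $z=q_{k-1}$. Let $\Delta$ be the angle between $z$ and $q_k$. Use \eqref{eq:outside} from $z$ to $q_k$, and $d\ell\geq\abs{dz}$ afterwards, to get
\begin{equation}\label{eq:lower}
d_f(z,0)\geq\int_0^{\abs z}a_k(\varrho)\,d\varrho+\frac{s_k\Delta^2}{20}.
\end{equation}
By \eqref{eq:tail}, the radial path from $z$ has length at most $\int_0^{\abs z}a_k+\theta_k^2s_k/320$. Hence $\Delta\leq\theta_k/4$.

If the path meets the gate, the argument of $q_k$ is therefore within $\theta_k/2$ of $\alpha_k$. It lies in $I_k$, since $I_{k-1}$ has length at least one.

Suppose that the path misses the gate. We claim that the argument of $q_{k-1}$ is not within $\theta_k$ of $\alpha_k$. Otherwise, go straight from $q_{k-1}$ to $2s_ke^{i\alpha_k}$, and then radially to the origin. The first segment misses all the supports, because $\abs{q_{k-1}}\geq4s_k$ and $\theta_k\leq1/2$. The total length is at most
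\[\abs{q_{k-1}}+2s_k\theta_k^2+\theta_k^2s_k/320<\abs{q_{k-1}}+\tau_k,\]
contrary to \eqref{eq:lower}. So the argument of $q_{k-1}$ lies in $(l_{k-1}+2\theta_k,u_{k-1}]$. As $\Delta\leq\theta_k/4$, the argument of $q_k$ lies in $I_k$.
\end{proof}

Rotate $f$ so that $I_K$ is centred at $\pi$. We claim that $f$ is an $(r,t)$-funnel for some small $t$. If not, there are $t_n\to0$ and points $p_n$ violating the funnel inequality. Along a subsequence, shortest paths from $p_n$ to $t_ne_1$ converge to a shortest path to the origin. The limit path meets the circle of radius $s_K/2$ only at its point $q_K$, because $d_f(z,0)=\abs z$ on that circle. So for large $n$, the $n$-th path meets this circle at a point $q$ making an angle less than $\pi/3$ with $-e_1$. Then
\[d_f(p_n,t_ne_1)\geq d_f(p_n,q)+\abs{q-t_ne_1}\geq d_f(p_n,q)+\abs q+t_n/2\geq d_f(p_n,0)+t_n/2,\]
a contradiction. This proves Proposition \ref{p:funnel} in cases (R) and (S).

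\subsection{Funnels in case (F)}
Now $\omega(t)/t\to\infty$ as $t\to0$. Fix $r>0$. Starting with $f=0$, we add four non-positive blocks.

Let $v\in\{\pm e_1,\pm e_2\}$. Say that a point $p$ with $\abs p=r$ has \emph{type $v$ at scale $s$} if some shortest path from $p$ to $0$ ends with the segment from $4sv$ to $0$. A type at one scale is also a type at every smaller scale. For $f=0$, every $p$ has some type at scale $r/8$.

Suppose that every $p$ has a type at scale $s$. Decrease $s$ so that $100s<r$ and $f$ vanishes on the disc of radius $100s$. Let $v,v'$ be perpendicular vectors among $\pm e_1,\pm e_2$. Choose $a\in(0,s)$ with $\omega(a)\leq1/2$ and $\omega(a)s>6a$, and put
\[\Gamma=[2s,3s]\,v+2av',\qquad R=[s,4s]\,v+[a,3a]\,v'.\]
Add to $f$ the function $-\omega(a)\bigl(1-\operatorname{dist}(z,\Gamma)/a\bigr)_+$. It is a block by \eqref{eq:conc}, supported in the rectangle $R$. Denote the old and new distances by $d$ and $d'$. We make three observations.

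\begin{enumerate}
\item[(i)] If $p$ has type $v$ and $\|z\|_1\leq a$, then every new shortest path from $p$ to $z$ meets $R$. Indeed, a path missing $R$ has length at least $d(p,0)-a$. A detour along $\Gamma$ gives length at most $d(p,0)+5a-\omega(a)s$, which is smaller.

\item[(ii)] Suppose that a new shortest path from $p$ to such a $z$ meets $R$, for the last time at $q$. By (E1), the rest of the path lies where the weight is one, so
\[d'(p,z)\geq d'(p,q)+\|q-z\|_1.\]
If $z=0$, we can replace the rest of the path by a segment parallel to $v$, followed by a segment along the ray of $v'$. So $p$ now has type $v'$ at scale $a/4$.

\item[(iii)] If no new shortest path from $p$ to $0$ meets $R$, then $d'(p,0)=d(p,0)$, and $p$ keeps its types.
\end{enumerate}

Thus type $v$ turns into type $v'$, and any other type is kept or turns into $v'$. Apply this step with $(v,v')$ equal to $(-e_2,e_1)$, then $(e_1,e_2)$, then $(-e_1,e_2)$. After that, every $p$ has type $e_2$.

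Apply the step once more, with $(v,v')=(e_2,-e_1)$, and let $t=a/2$. Points of $R$ now have a negative first coordinate. By (i) and (ii), for every $p$ there is $q\in R$ with
\[d'(p,te_1)\geq d'(p,q)+\|q\|_1+t\geq d'(p,0)+t.\]
This completes the proof of Proposition \ref{p:funnel}.

\subsection{From funnels to infinite dimension}
Fix $N$ and a small $t_0>0$. For $k=1,\ldots,N$, choose successively $(r_k,t_k)$-funnels $f_k$ with $r_k\leq t_{k-1}/100$. Put $f=\sum f_k$ and $x_k=t_ke_1$. The points $x_k$ lie outside the support of $f$.

Let $i<k$. A shortest path from $x_i$ to $x_k$ contains a point $p$ with $\abs p=r_k$. By (E1), the funnels before $f_k$ do not affect the distances from $p$ to $x_k$ and to $0$. By (E2), the funnels after $f_k$ change these distances by at most $t_k/25$. Hence $d_f(p,x_k)>d_f(p,0)$, and so
\begin{equation}\label{eq:family}
d_f(x_i,x_k)>d_f(x_i,0)>d_f(x_k,0)\qquad(i<k).
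\end{equation}
The $N$ balls $B(x_i,d_f(x_i,0))$ form a disconnected family with a common point.

We iterate this along a tree of discs. Given a disc $\Delta$ that misses the supports chosen so far, place a translate of the above configuration at its centre, within one tenth of its radius. Choose small disjoint closed discs $\Delta_1,\ldots,\Delta_N$ around the points $x_i$, again missing all the supports. By (E1) and (E2), they can be taken so small that the strict inequalities \eqref{eq:family} survive three kinds of change:
\begin{enumerate}
\item moving each $x_i$ within $\Delta_i$,
\item adding blocks inside the discs $\Delta_i$,
\item adding blocks outside $\Delta$.
\end{enumerate}
Repeat the procedure in each $\Delta_i$, with $N+1$ in place of $N$.

Let $f$ be the sum of all the blocks obtained, and let $Z$ be the Cantor set determined by the discs. A non-empty relatively open subset of $Z$ contains $Z\cap\Delta$ for discs $\Delta$ arbitrarily deep in the tree. Choosing a point of $Z$ in each $\Delta_i$, we see that this subset does not have finite Nagata dimension in $(\R^2,d_f)$.

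If $(\R^2,d_f)$ were a countable union of closed sets of finite Nagata dimension, one of them would contain a non-empty relatively open subset of $Z$, by the Baire category theorem. So the space is not sigma-finite dimensional. Theorem \ref{th:main} is proved.

\section{The density theorem fails on Liouville surfaces}\label{s:strong}

In this section and the next, $g$ denotes a whole-plane GFF with $-\gamma\log\abs\cdot$ added. By (L4), up to a continuous function, this is the field seen from a point sampled from the volume.

\subsection{Stars}

\begin{dfntn}
Let $0<\ve<1$. A closed Euclidean disc $E$ is an \emph{$\ve$-star} if its interior contains a closed disc $V$, open discs $V_1,\ldots,V_N\subseteq V$ with disjoint closures, and discs $L_i\subseteq V_i$, called \emph{leaves}, with the following properties. Writing $J=V\setminus\bigcup V_i$ and $L=\bigcup L_i$,
\begin{enumerate}
\item[(S1)] $\diam_DJ<\ve\,D(J,\partial E\cup L)$,
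\item[(S2)] $\mu(L_i)<\ve\mu(J)$ for each $i$,
\item[(S3)] $\mu(E\setminus L)<\ve\mu(E)$.
\end{enumerate}
For measurability, we require all centres and radii to be rational after $E$ is rescaled to the unit disc.
\end{dfntn}

So the leaves together carry almost all the mass, although each of them is much lighter than the hub $J$.

The conditions involve only the measure on $E$ and the lengths of paths in $E$. By (L2), adding to the field a continuous function of oscillation at most one on $E$ turns an $\ve$-star into an $e^\gamma\ve$-star, provided $e^\gamma\ve<1$.

\begin{lmm}\label{l:ball}
In an $\ve$-star, every $x\in L$ is the centre of a $D$-ball $B$ such that $J\subseteq B\subseteq E$ and $\mu(B\cap L)<\ve\mu(B)$.
\end{lmm}

\begin{proof}
Let $x\in L_i$, and take the radius $D(x,J)+\diam_DJ$. The ball contains $J$. Every path from $x$ to a point $z\notin V_i$ crosses $\partial V_i\subseteq J$. So each $z\in B\setminus V_i$ satisfies $D(z,J)\leq\diam_DJ$, and lies in $E\setminus L$ by (S1). Thus $B\subseteq E$ and $B\cap L\subseteq L_i$. Now use (S2).
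\end{proof}

We produce stars by adding smooth functions to the field, a device used throughout \cite{GM}.

\begin{lmm}\label{l:positive}
For every $\ve\in(0,1)$, the unit disc is an $\ve$-star for the field $g$ with positive probability.
\end{lmm}

\begin{proof}
Write $\mu$ and $D$ for the measure and metric of $g$. For $z\neq0$, let $A(z,\rho)$ be the open annulus around $z$ with radii $\rho$ and $4\rho$. Call $\rho$ \emph{$\kappa$-good} if, with $v=\mu(E(z,4\rho))$,
\begin{enumerate}
\item the $D$-distance between the circles of radii $2\rho$ and $3\rho$ around $z$ is at least $\kappa v^\beta$,
\item the circle of radius $2\rho$ has internal diameter at most $v^\beta/\kappa$ in $A(z,\rho)$.
\end{enumerate}
For a whole-plane GFF, the probability of this event does not depend on $\rho$, by (L2) and (L3), and it tends to one as $\kappa\to0$. The field $g$ differs from such a GFF by a function continuous near $z$. So by Fatou's lemma, almost surely every rational $z\neq0$ has infinitely many $\kappa$-good radii of the form $8^{-j}$, for some $\kappa=\kappa(z)>0$. Fix such a realization. We construct a smooth function $f$, compactly supported in the interior of $E=E(0,1)$, such that $E$ is an $\ve$-star for $g+f$.

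\emph{The hub.} Let $V=E(1/2,1/10)$, and let $w=\mu(V)$. Let $\Delta$ be the internal diameter of $V$ in the concentric open disc of radius $2/10$. Fix $\ell>(\Delta+1)/\ve$. Add a smooth function, supported in the concentric annulus with radii $2/10$ and $4/10$, so large that crossing this annulus costs more than $\ell$. Let $W$ be the resulting mass of $E$. Choose $N$ with $N\ve^2w/4>W+1$, and distinct rational points $z_1,\ldots,z_N$ in the interior of $V$. Fix a value of $\kappa$ that works for all of them.

Choose good radii $\rho_i$ so small that the discs $E(z_i,4\rho_i)$ are disjoint, lie in $V$, and have total mass less than $w/2$. Let $V_i$ be the open disc of radius $2\rho_i$ around $z_i$. We may also assume that $\partial V_i$ has internal diameter less than $1/N$ in $A(z_i,\rho_i)$.

All further changes are made inside the discs $E(z_i,\rho_i)$. So we will have $\mu(J)>w/2$ and $\diam J\leq\Delta+1$. To see the latter, take a path between two points of $J$. For each $i$ in turn, replace the part between its first and last visits to $\partial V_i$ by a path in $A(z_i,\rho_i)$.

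\emph{Long and light tubes.} Fix $i$ and a large integer $q$. Choose $q$ good radii $\rho=8^{-j}<\rho_i/4$, each with $v=\mu(E(z_i,4\rho))\leq1/(Nq)$. The annuli $A(z_i,\rho)$ are disjoint. For each of them, define $c\geq0$ by $e^{\gamma c}v=1/(Nq)$. Add a smooth function with values in $[0,c]$, supported in $A(z_i,\rho)$ and equal to $c$ between the radii $2\rho$ and $3\rho$.

This adds at most $1/(Nq)$ to the mass. Crossing the annulus now costs at least $e^{\xi c}\kappa v^\beta=\kappa(Nq)^{-\beta}$. So crossing all $q$ annuli costs at least $\kappa N^{-\beta}q^{1-\beta}$, which exceeds $\ell$ for large $q$. The total mass added, over all $i$, is at most one.

\emph{The leaves.} Let $L_i$ be a rational disc around $z_i$, surrounded by these annuli and of mass less than $\ve w/4$. Add a smooth function supported in $L_i$ that raises its mass to a value between $\ve w/4$ and $\ve w/2$.

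Now (S1) holds because the distance from $J$ to $\partial E\cup L$ is at least $\ell$. Condition (S2) holds because $J$ has mass greater than $w/2$. Condition (S3) holds because $E\setminus L$ has mass at most $W+1$, while $L$ has mass at least $N\ve w/4$.

The inequalities are strict, so they survive a small uniform perturbation of $f$. We may therefore take $f$ from a fixed countable family of smooth compactly supported functions. For some deterministic $f$ in this family, $E$ is an $\ve$-star for $g+f$ with positive probability. This event is unaffected by additive constants. By the Cameron--Martin theorem, the laws of $g+f$ and $g$ modulo constants are equivalent. The lemma follows.
\end{proof}

\begin{prpstn}\label{p:stars}
For almost every $h$, on every Liouville surface over $h$, $\mu$-almost every point is the centre of arbitrarily small $\ve$-stars, for every $\ve\in(0,1)$.
\end{prpstn}

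\begin{proof}
The map $h\mapsto h(\cdot/2)$ preserves the law of the whole-plane GFF modulo constants. It is mixing, because the field is Gaussian and, for test functions $\phi,\psi$ of integral zero,
\[\iint\phi(z)\psi(w)\log\frac1{\abs{z-rw}}\,dz\,dw\longrightarrow0\qquad(r\to0).\]
Dilations change $\log\abs\cdot$ only by constants. By Lemma \ref{l:positive}, (L3) and the ergodic theorem, the field $g$ almost surely has the following property at $x=0$: for every $\ve$, infinitely many of the discs $E(x,2^{-j})$ are $\ve$-stars.

This property is unchanged by adding a function continuous near $x$. Hence, by (L4), the zero boundary GFF in a square almost surely has it at almost every point with respect to its volume. The same then holds for the whole-plane field, and for every surface over it.
\end{proof}

\subsection{Proof of Theorem \ref{th:lqg}(1)}
Up to a null set, $U$ is a countable disjoint union of open discs with compact closure in $U$. Densities are local, so it is enough to construct $A$ in one such disc $O$.

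Fix $\ve$. The Besicovitch--Vitali covering theorem holds for Euclidean discs and any Radon measure \cite[2.8]{F}. By Proposition \ref{p:stars}, almost all of $O$ is therefore covered by countably many disjoint $\ve$-stars in $O$, of Euclidean radii less than $\ve$. Let $H(\ve)$ be the complement in $O$ of all their leaves. By (S3), $\mu(H(\ve))\leq\ve\mu(O)$. By Lemma \ref{l:ball}, every $x\in O\setminus H(\ve)$ is the centre of a $D$-ball $B_\ve(x)\subseteq E(x,2\ve)$ in which $H(\ve)$ has relative measure greater than $1-\ve$. This ball contains the hub of the star of $x$.

Choose $\ve_n\leq2^{-n}$ and $m_n>0$ recursively, and write $H_n=H(\ve_n)$. Given $\ve_n$, take $m_n$ so small that the stars of the $n$-th covering whose hubs have mass less than $m_n$ have total mass at most $2^{-n}$. Take the subsequent $\ve_j$ so small that $\sum_{j>n}\mu(H_j)\leq m_n/n$. Put
\[A=\bigcup_{n\text{ even}}\Bigl(H_n\setminus\bigcup_{j>n}H_j\Bigr).\]

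By the Borel--Cantelli lemma, for almost every $x\in O$ and all large $n$, the ball $B_{\ve_n}(x)$ is defined and has mass at least $m_n$. In this ball, the set $H_n\setminus\bigcup_{j>n}H_j$ has relative measure at least $1-\ve_n-1/n$. That set is contained in $A$ for even $n$ and disjoint from $A$ for odd $n$. The radii of the balls tend to zero, since the balls shrink to $x$. This proves part (1).

\section{The $k$-NN classifier is consistent on Liouville surfaces}\label{s:weak}

We show that at any one small scale, most metric balls are comparable in mass with Euclidean discs. For Euclidean discs, Besicovitch's theorem is available.

\subsection{Round points}

\begin{dfntn}
A point $x$ is \emph{$(t,M)$-round} if there are Euclidean discs $E,E'$ centred at $x$ such that
\[E\subseteq B(x,t^\beta)\subseteq E',\qquad\mu(E)\geq t/M,\qquad\mu(E')\leq Mt.\]
It is \emph{$(t,M,\rho)$-bad} if it is not $(t,M)$-round and $\mu(E(x,\rho))>Mt$.
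\end{dfntn}

If $\mu(E(x,\rho))>Mt$, any disc $E'$ as above has radius less than $\rho$. So by (L1), badness is determined by the field in any neighbourhood of $E(x,\rho)$.

\begin{lmm}\label{l:model}
For every $\delta>0$ there is $M$ such that, for each $t>0$, the following has probability at least $1-\delta$. For all $\rho<1$ and all continuous $f$ with $\abs f\leq1$ on $E(0,\rho)$, the origin is not $(t,M,\rho)$-bad for $g+f$.
\end{lmm}

\begin{proof}
Let $g_j$ be the mean of $g$ on the circle of radius $e^{-j}$. Then $S_j=g_j-Qj$, $j\geq0$, is a Gaussian random walk started at zero, with negative drift $\gamma-Q$. On the unit disc, the field $g(e^{-j}\cdot)-g_j$ has the law of $g$ and is independent of $S_0,\ldots,S_j$.

For $0<u\leq1$, let $j(u)$ be the first $j$ with $e^{\gamma S_j}\leq u$, and put $E_u=E(0,e^{-j(u)})$. The overshoot of a Gaussian random walk is tight, uniformly in the level. By (L2) and (L3), the four ratios
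\[\frac{\mu(E_u)}u,\qquad\frac{\mu(\frac12E_u)}u,\qquad\frac{D(0,\partial E_u)}{u^\beta},\qquad\sup_{z\in\frac12E_u}\frac{D(0,z;\operatorname{int}E_u)}{u^\beta}\]
are therefore tight in $(0,\infty)$, uniformly in $u$. Choose $C$ so that, for each $u$, all four lie in $[1/C,C]$ with probability at least $1-\delta/2$. Choose $\Lambda$ with $\Lambda^\beta>e^\xi C$, and put $M=e^\gamma C\Lambda$.

Suppose that $t\leq1/\Lambda$, and that the bounds hold for both $u=t/\Lambda$ and $u=\Lambda t$. If $\mu_{g+f}(E(0,\rho))>Mt$, then $\mu_g(E(0,\rho))>C\Lambda t$. Hence $E_{\Lambda t}\subseteq E(0,\rho)$, and $\abs f\leq1$ on $E_{\Lambda t}$. The discs $E=\frac12E_{t/\Lambda}$ and $E'=E_{\Lambda t}$ then show that the origin is $(t,M)$-round for $g+f$.

If $t>1/\Lambda$, the bounds for $u=1$ give $\mu_{g+f}(E(0,\rho))\leq e^\gamma C<Mt$. So the origin is not bad.
\end{proof}

The lemma concerns one scale and a random surface. We need a statement that holds on a fixed surface at all small scales.

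\begin{prpstn}\label{p:round}
For almost every $h$, every Liouville surface over $h$ has the following property. For each compact $K\subseteq U$,
\[\lim_{M\to\infty}\ \limsup_{t\to0}\ \mu\{x\in K\colon x\text{ is not $(t,M)$-round}\}=0.\]
\end{prpstn}

\begin{proof}
It is enough to treat the zero boundary GFF $h$ in a square $S$, along the values $t=2^{-n}$. Indeed, near $K$ the field of the surface differs from such a field by a bounded continuous function. A small ball of radius $t^\beta$ on the surface then lies between two $D_h$-balls, whose parameters are powers of two comparable to $t$. Also, discs of mass $O(t)$ centred in $K$ shrink uniformly, since the measure has full support. By scaling, we take $S$ to be the unit square.

Fix $\delta>0$, and take $M$ from Lemma \ref{l:model}. Fix $p\in(1,2]$ with $p<4/\gamma^2$, and let $c$ be as in (L5). Put
\[t=2^{-n},\qquad j=\lceil(2/c)\log_2n\rceil,\qquad\ve=2^{-j},\qquad\rho=\ve^7.\]
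Divide $S$ into squares $T$ of side $\ve$. By the Markov property,
\[h=\phi_j+\sum_Th^T,\]
where the $h^T$ are zero boundary GFFs in the squares, $\phi_j$ is harmonic in each square, and all the terms are independent. The sigma-algebras $\mathcal F_j=\sigma(\phi_j)$ increase with $j$.

\emph{Two negligible sets.} By (L4), the points within $2\ve^2$ of the grid have expected mass $O(\ve)$. This is summable in $j$, so their mass tends to zero almost surely. The points with $\mu(E(x,\rho))\leq Mt$ have mass $O(\rho^{-2}Mt)$, as one sees by covering $S$ with squares of diameter $\rho$. This tends to zero because $1/\rho$ grows polynomially in $n$.

It remains to bound $\sum_TX_T$, where $X_T$ is the mass of the set of $(t,M,\rho)$-bad points of $T$ at distance at least $2\ve^2$ from $\partial T$.

\emph{Concentration.} Given $\mathcal F_j$, the variables $X_T$ are independent by (L1), and $0\leq X_T\leq\mu(T)$. The von Bahr--Esseen inequality \cite{vBE} says that $\E\abs{\sum Z_i}^p\leq2\sum\E\abs{Z_i}^p$ for independent centred variables. Together with (L5), it gives
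\[\E\Bigl|\sum_T\bigl(X_T-\E[X_T\mid\mathcal F_j]\bigr)\Bigr|^p\leq C\ve^{c}\leq Cn^{-2}.\]
So this sum tends to zero almost surely.

\emph{The conditional mean.} Apply (L4) to $h^T$, with $\phi_j$ fixed. It reduces the task to bounding the conditional probability that a given point $x\in T$, at distance at least $2\ve^2$ from $\partial T$, is bad for the field
\[h_x=\phi_j+h^T+\gamma G_T(x,\cdot).\]

Let $O$ be the open disc of radius $\ve^2$ around $x$. Write $h^T=h^O+\psi_1$, where $h^O$ is a zero boundary GFF in $O$, and $\psi_1$ is independent of it and harmonic in $O$. Take an independent harmonic function $\psi_2$ such that $\tilde h=h^O+\psi_2$ is the restriction to $O$ of a whole-plane GFF with mean zero on $\partial O$. Then $\psi_2(x)=0$. Finally, write
\[G_T(x,\cdot)=\log\frac{\ve^2}{\abs{\cdot-x}}+\psi_3.\]
The function $\psi_3$ is harmonic in $O$, with values in $[0,\log(2/\ve)]$. In $O$ we now have
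\[h_x=\tilde h+\gamma\log\frac{\ve^2}{\abs{\cdot-x}}+\psi,\qquad\psi=\phi_j+\psi_1-\psi_2+\gamma\psi_3.\]
The first two terms on the right are a rescaled copy of $g$, independent of $\mathcal F_j$ and $\psi(x)$.

We check that $\psi$ is nearly constant on $E(x,\rho)$. Suppose that a distribution $\phi$ on $S$ is harmonic in $O$. The mean value property, with a smooth radial kernel, gives
\[\abs{\nabla\phi}\leq C\ve^{-6}\|\phi\|_{H^{-1}(S)}\quad\text{on }E(x,\rho).\]
Recall that $\E\|h\|_{H^{-1}}^2<\infty$. The sequence $\phi_j$ is an $L^2$-bounded martingale in $H^{-1}(S)$, so it is almost surely bounded. Also, $\E\|\psi_1\|_{H^{-1}}^2\leq\E\|h\|_{H^{-1}}^2$. Since $\rho=\ve^7$, the oscillation of $\phi_j$ on $E(x,\rho)$ tends to zero almost surely, and that of $\psi_1$ in probability. The oscillation of $\psi_2$ tends to zero in probability by scaling, and that of $\psi_3$ tends to zero by its bound. All this is uniform in $x$.

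Thus, almost surely for all large $n$, we have $\abs{\psi-\psi(x)}\leq1$ on $E(x,\rho)$ with conditional probability at least $1-\delta$. Rescaling $O$ to the unit disc and subtracting the constant $\psi(x)$ only replaces $t$ by another value, independent of $\tilde h$. Lemma \ref{l:model} holds for every $t$, so $x$ is bad with conditional probability at most $2\delta$. It follows that
\[\sum_T\E[X_T\mid\mathcal F_j]\leq2\delta\,\E[\mu(S)\mid\mathcal F_j].\]

The martingale on the right is almost surely bounded. So the upper limit of the mass of the points that are not $(2^{-n},M)$-round is at most $2\delta\sup_j\E[\mu(S)\mid\mathcal F_j]$. Let $\delta\to0$ along a sequence.
\end{proof}

\subsection{Proof of Theorem \ref{th:lqg}(2)}
Let $F\in L^1(\mu)$. By Besicovitch's theorem in the plane, for almost every $x\in U$ the $\mu$-averages of $\abs{F-F(x)}$ over Euclidean discs centred at $x$ tend to zero with the radius. If $x$ is $(t,M)$-round, the average over $B(x,t^\beta)$ is at most $M^2$ times the average over $E'$. For fixed $M$, the radius of $E'$ tends to zero with $t$. So Proposition \ref{p:round} gives convergence in measure on every compact subset of $U$, and hence on every set of finite measure.

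\subsection{Proof of Theorem \ref{th:lqg}(3)}
Let $k=k_n\geq1$ with $k/n\to0$. Let $X_{(1)}(x),\ldots,X_{(k)}(x)$ be the nearest neighbours of $x$ in an $n$-sample from $\nu$, and put
\[b_n(x)=\E\,\frac1k\sum_{i=1}^k\abs{\eta(X_{(i)}(x))-\eta(x)}.\]
We show that $\int b_n\,d\nu\to0$.

Let $\Lambda\geq2$, and let $B$ be a ball around $x$ with $\nu(B)\geq\Lambda k/n$. By Chebyshev's inequality, $B$ contains fewer than $k$ sample points with probability at most $4/\Lambda$. Otherwise it contains all $k$ neighbours. Therefore
\begin{equation}\label{eq:bias}
b_n(x)\leq\frac4\Lambda+\frac nk\int_B\abs{\eta-\eta(x)}\,d\nu.
\end{equation}

Fix $\delta>0$. Choose a compact $K\subseteq U$ and a constant $C$ such that $\nu(K)>1-\delta$ and $1/C\leq d\nu/d\mu\leq C$ on $K$. By Proposition \ref{p:round}, there is $M$ such that, for all small $t$, the points of $K$ that are not $(t,M)$-round have $\nu$-measure at most $\delta$. Put $t_n=2CM\Lambda k/n$.

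Almost every $x\in K$ is a Lebesgue point, for Euclidean discs, of $d\nu/d\mu$ with respect to $\mu$ and of $\eta$ with respect to $\nu$. For such an $x$ and all large $n$ for which $x$ is $(t_n,M)$-round,
\[\nu(B(x,t_n^\beta))\geq\frac{\mu(E)}{2C}\geq\frac{\Lambda k}n,\qquad\nu(E')\leq2C\mu(E')\leq4C^2M^2\frac{\Lambda k}n.\]
With $B=B(x,t_n^\beta)$, the last term of \eqref{eq:bias} is at most $4C^2M^2\Lambda$ times the $\nu$-average of $\abs{\eta-\eta(x)}$ over $E'$. So it tends to zero along these $n$. Since $b_n\leq1$, we get
\[\limsup_{n\to\infty}\int b_n\,d\nu\leq4/\Lambda+2\delta.\]
As $\Lambda$ and $\delta$ were arbitrary, $\int b_n\,d\nu\to0$.

Let $\eta_n(x)$ be the mean label of the $k$ neighbours. The labels are conditionally independent given the sample points, so
\[\E\abs{\eta_n(X)-\eta(X)}\leq\int b_n\,d\nu+\frac1{2\sqrt k}.\]
The expected error of the $k$-NN classifier exceeds the Bayes error by at most twice this quantity. This proves consistency when $k\to\infty$.

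For $k=1$, the expected error equals
\[\E\bigl[\eta(X)+(1-2\eta(X))\,\eta(X_{(1)}(X))\bigr].\]
It differs from $\int2\eta(1-\eta)\,d\nu$ by at most $\int b_n\,d\nu$. This completes the proof of Theorem \ref{th:lqg}.

\end{document}
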